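# Tight Bounds on Vanishing Gradients in Reinforcement Finetuning, With and Without Softmax

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement finetuning (RFT) of a language model makes little progress on inputs whose rewards barely vary. Razin et al. (2024) explained this by bounding the expected gradient by $6L\gamma\sigma^{2/3}$, where $L$ is the output length, $\gamma$ bounds the Jacobian of the logits, and $\sigma$ is the reward standard deviation. The exponent of $\sigma$ has since been raised to one. We determine the largest possible gradient, up to absolute constants, for *every reward distribution*, every length $L\ge3$, and every budget on an *effective length*, which is at most the entropy of the output. For each reward distribution, we also identify the exact leading constant as this budget grows. Lastly, we remove the softmax assumption. Gradients vanish under every smooth map from logits to probabilities, and we give matching upper and lower bounds for each reward distribution and each smoothness order in $(1,3]$.

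## 1 Introduction

RFT adapts a language model by following estimates of the gradient of its expected reward. The size of this gradient for an individual input limits how much that input contributes to training. Razin et al. (2024) proved that, for autoregressive softmax models with rewards in $[-1,1]$,
$$\|\nabla V\|\le 6L\gamma\,\sigma^{2/3}.\tag{1}$$
This result underlies a later analysis of what makes a reward model easy to optimize (Razin et al., 2025).

The Cauchy–Schwarz inequality gives a bound linear in $\sigma$ (see, e.g., Wang et al., 2026), and the standard orthogonality of token scores reduces $L$ to $\sqrt L$. We take $O(\gamma\sigma\sqrt L)$ as the bound to beat. Its order is optimal if only $L$, $\gamma$ and $\sigma$ are known. However, it does not distinguish frequent small reward differences from rare large ones. It also charges as much for a token the model is sure of as for a coin flip.

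In this work, we give a formula that accounts for both effects and prove that it is tight in every regime (Section 3). Call $K$ the budget on the effective length. The formula splits the reward distribution at tail probability $K/L$. Frequent rewards contribute through a second moment, while rarer ones are discounted. For binary rewards, $K/L$ is the success rate below which dividing by the standard deviation stops compensating for the vanishing gradient.

We then ask whether softmax is responsible (Section 4). Smoothness and nonnegativity of the probabilities turn out to be enough. For maps of smoothness order $s$, the worst-case gradient in terms of $L$ and $\sigma$ has order
$$L^{1/s}\sigma^{2-2/s}\quad(s<2),\qquad \sigma\sqrt{L\ln(eL/\sigma)}\quad(s=2),\qquad \sigma\sqrt L\quad(s>2),$$
with constants that do not depend on the vocabulary. These rates follow from a characterization for each reward distribution.

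**Related work:** The closest results are compared with ours after the theorems. Appendix A credits the techniques we use.

## 2 Preliminaries: Reward Spread and Effective Length

We fix an input and omit it from the notation. Given a prefix $h$, a *softmax model* draws the next token from $p_\theta(\cdot|h)=\operatorname{softmax}(f(h;\theta))$ over a finite vocabulary $\mathcal X$, where $f$ is differentiable in $\theta$. For a reward $r:\mathcal X^L\to[-1,1]$, let
$$V(\theta):=\mathbb E_{y\sim p_\theta}[r(y)],\qquad \gamma:=\max_h\|J_h\|_2,$$
where $J_h$ is the Jacobian of $f(h;\theta)$. This is the setting of Razin et al. (2024). We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants are absolute, except that they may depend on the smoothness order $s$.

**Reward spread:** Let $\mu$ be the distribution of $r(y)$, with standard deviation $\sigma$ and quantile function $F^{-1}$. All reward distributions below are finitely supported in $[-1,1]$. The *spread* of $\mu$ is
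$$\Delta(u):=F^{-1}(1-u/2)-F^{-1}(u/2),\qquad u\in(0,1].$$
It is the range of the rewards after discarding mass $u/2$ at each end. It is a nonincreasing step function, and $\sqrt2\sigma\le\|\Delta\|_2\le2\sigma$ by Lemma 1.

**Effective length:** Let $m_l$ be the largest next-token probability at position $l$ of a sampled output. The *effective length* is
$$\kappa:=\mathbb E\sum_{l=1}^L4m_l(1-m_l).$$
A fair choice between two tokens counts as one, and a forced token counts as zero. Write $\operatorname{Ent}$ for entropy in bits. Since $4m(1-m)$ is at most the binary entropy of $m$, the chain rule gives
$$\kappa\le\min\{L,\operatorname{Ent}(p_\theta)\}.$$

**Worst-case gradient:** For $0<K\le L$, let $G(\mu,L,K)$ be the supremum of $\|\nabla V\|$ over all vocabularies, softmax models and rewards with output length $L$, reward distribution $\mu$, $\gamma\le1$ and $\kappa\le K$.

## 3 Reward Spread and Effective Length Determine the Worst-Case Gradient

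Our main result evaluates $G$ up to an absolute constant.

**Theorem 1.** *For $0<K\le L$, let $w:=K/L$ and*
$$\Lambda(\mu,L,K):=\underbrace{\sqrt{K\int_w^1\Delta(u)^2\,du}}_{\Lambda_{\rm bulk}}+\underbrace{\int_0^w\Delta(u)\min\Big\{L,\sqrt{L\ln\tfrac{ew}{u}}\Big\}\,du}_{\Lambda_{\rm tail}}.$$

1. *Every softmax model with $\kappa\le K$ satisfies*
$$\|\nabla V\|\le\gamma\min\big\{4\Lambda(\mu,L,K),\ \sigma\sqrt{K/2}\big\}.$$
2. *For every $\mu$, $L\ge3$ and $K\in(0,L]$, we have $G(\mu,L,K)\ge\Lambda(\mu,L,K)/120$.*
3. *Replace the constraint $\kappa\le K$ by $\operatorname{Ent}(p_\theta)\le H$, and set $K=\min\{L,H\}$. The upper bound still holds, and so does the lower bound if $H>4+6\operatorname{Ent}(\mu)$.*

*Proof sketch (full proof in Appendix B.2).* A directional derivative of $V$ is the covariance of the reward with a martingale. After normalization, this martingale has variance at most $K$, so it reaches distance $\sqrt L$ with probability at most $w$. From there, its tails are Gaussian. The lower bound uses two models. One spends its budget on a rare branch of full length. The other spreads it over branches in proportion to $\Delta^2$. ∎

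Some condition on $H$ is needed in part 3, since the output has at least the entropy of its reward. By Cauchy–Schwarz, $\Lambda\lesssim\sigma\sqrt K$. It can be smaller by an unbounded factor, even for binary rewards.

**Corollary 1.** *Let rewards lie in $\{0,1\}$, with the rarer value having probability $q>0$. For $L\ge3$,*
$$G(\mu,L,K)\asymp q\sqrt{L\min\Big\{L,\ \ln\Big(1+\frac K{Lq}\Big)\Big\}}.$$

**Normalizing by the standard deviation:** GRPO (Shao et al., 2024) divides advantages by an estimate of $\sigma$. In Corollary 1, $\sigma\asymp\sqrt q$. Thus $G/\sigma$ has order $\sqrt K$ for all $q\ge K/L$, while $G/(\sigma\sqrt K)\to0$ as $qL/K\to0$. Below this threshold, even exact normalization leaves a vanishing gradient in every softmax model.

**The leading constant:** The gap between the constants in Theorem 1 can be closed when $K$ is large. Define
$$M(\mu,L,K):=\sup\big\{\mathbb E[RB_\tau]:\ R\sim\mu,\ \tau\le L,\ \mathbb E\tau\le K\big\}.$$
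Here $B$ is a standard Brownian motion in an arbitrary filtration, $\tau$ is a stopping time, and $R$ may be coupled with them arbitrarily.

**Theorem 2.** *For every $\mu$, $L\ge3$ and $K\in(0,L]$,*
$$\big|\sqrt2\,G(\mu,L,K)-M(\mu,L,K)\big|\le4\sigma(K+1)^{1/4}.$$

The proof is in Appendix B.3. Taking $\tau=K$ shows that $M\ge\sqrt K\,\mathbb E[ZF^{-1}(\Phi(Z))]$, where $Z$ is standard normal with distribution function $\Phi$. Hence, for each $\mu$ with $\sigma>0$,
$$G=\big(1+O_\mu(K^{-1/4})\big)\,M/\sqrt2\qquad\text{as }K\to\infty,\text{ uniformly in }L\ge K.$$

**Vanishing gradients in PPO:** For reference parameters $\bar\theta$, let $\rho=p_\theta(y)/p_{\bar\theta}(y)$ and $a=r(y)-V(\bar\theta)$. The clipped objective of Schulman et al. (2017) is
$$V_{\rm PPO}(\theta)=\mathbb E_{p_{\bar\theta}}\min\{\rho a,\ \operatorname{clip}(\rho,1-\delta,1+\delta)\,a\}.$$
Razin et al. (2024) bound its gradient by $6L\gamma(\sigma^{2/3}+2\,\mathrm{TV}/\delta)$, where $\mathrm{TV}$ is the total variation distance between $p_\theta$ and $p_{\bar\theta}$. The effective length can be used here too, and the factor $1/\delta$ is unnecessary.

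**Proposition 1.** *If no ratio $\rho$ equals $1\pm\delta$, then $\|\nabla V_{\rm PPO}\|\le\gamma\sqrt{\kappa/2}\,(\sigma+2\,\mathrm{TV})$.*

**Known bounds:** For binary rewards and $\gamma=1$, three standard arguments apply:

- Bounded scores give $O(qL)$ (cf. Suk and Duan, 2025; Mahrooghi et al., 2026).
- Cauchy–Schwarz, applied with our effective length, gives $O(\sqrt{qK})$.
- The argument for the level-one inequality (O'Donnell, 2014) gives $O(q\sqrt{L\ln(1/q)})$.

Even their minimum is not tight. For small $q$, $L\ge\ln(1/q)$ and $K=Lq\ln(1/q)$, it has order $q\sqrt{L\ln(1/q)}$, whereas $G\asymp q\sqrt{L\ln\ln(1/q)}$.

At $K=L$, the constraint on $\mathbb E\tau$ is vacuous. The constant in Theorem 2 is then the one found for the maximal variation of martingales by Mertens and Zamir (1977) and De Meyer (2010). We do not claim that case as new.

## 4 Gradients Vanish Without Softmax

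Razin et al. (2024) name softmax as one cause of vanishing gradients and suggest examining replacements. We now let $p_\theta(\cdot|h)=\pi(f(h;\theta))$, where the *link* $\pi$ is a differentiable map from $\mathbb R^{|\mathcal X|}$ to distributions on $\mathcal X$. Zero probabilities are allowed.

Write $s\in(1,3]$ as $k+\alpha$, with $k\in\{1,2\}$ and $\alpha\in(0,1]$. We call $\pi$ *$s$-smooth* if, for all $z$, $\|g\|\le1$ and $A\subseteq\mathcal X$, the function
$$\phi_A(t):=\sum_{a\in A}\pi_a(z+tg)$$
is $k$ times differentiable and $|\phi_A^{(k)}(t)-\phi_A^{(k)}(t')|\le|t-t'|^\alpha$. Any other Hölder constant can be absorbed into $\gamma$ by rescaling the logits.

Let $G_s(\mu,L)$ be the supremum of $\|\nabla V\|$ over all vocabularies, $s$-smooth links, models with $\gamma\le1$, and rewards with distribution $\mu$.

**Theorem 3.** *For every $\mu$ and $L\ge2$,*
$$G_s(\mu,L)\asymp\begin{cases}\displaystyle L^{1/s}\int_0^1\Delta(u)\,u^{-1/s}\,du,&1<s<2,\\[2mm]\displaystyle\sqrt L\int_0^1\Delta(u)\Big(u^{-1/2}+\sqrt{\ln(eL)\ln(e/u)}\Big)du,&s=2,\\[2mm]\sigma\sqrt L,&2<s\le3.\end{cases}$$

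*Proof sketch (full proof in Appendix B.4).* A small probability that varies smoothly cannot have a large derivative, or it would soon become negative. Applied to sets of tokens, this shows that the token score has tails $O(x^{-s})$ for $s\le2$ and bounded variance for $s>2$. We construct links attaining these limits, and estimate the sum of the scores from both sides. ∎

**Corollary 2.** *For $\sigma\in(0,1]$ and $L\ge2$, the supremum of $G_s(\mu,L)$ over distributions with standard deviation at most $\sigma$ has order $L^{1/s}\sigma^{2-2/s}$ if $s<2$, order $\sigma\sqrt{L\ln(eL/\sigma)}$ if $s=2$, and order $\sigma\sqrt L$ if $s>2$.*

In particular, (1) holds up to a constant for all $s$-smooth links if and only if $s\ge3/2$.

**What replacing softmax can achieve:** At a small success rate $q$, softmax permits a gradient of order at most $q\sqrt{L\ln(1/q)}$. A link of smoothness $s>2$ can raise this to order $\sqrt{qL}$, and no further. It can therefore make normalization by $\sigma$ effective for rare successes, but the unnormalized gradient still vanishes.

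## 5 Conclusion

We determined the worst-case RFT gradient for each reward distribution. Under softmax, it is governed by the reward spread on either side of the tail probability $K/L$. Under other links, it is governed by their smoothness, with a transition at order two.

### 5.1 Limitations and Future Work

Our lower bounds choose the vocabulary and the network freely, so a particular architecture may have smaller gradients. Like (1), our results concern exact gradients at a given parameter value. We have not measured effective lengths of trained models or studied how they change during training.

## A Related Work

**Reward variance and policy gradients:** Razin et al. (2025) turn (1) into a lower bound on training time. Suk and Duan (2025) relate safe step sizes to response length and success rate. Li (2026) bounds a token's contribution to the reward variance by the dispersion of its distribution, a quantity close in spirit to the summands of $\kappa$. We are not aware of an earlier two-sided gradient bound for a prescribed reward distribution and uncertainty budget.

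**Martingales and rearrangements:** The proof of Theorem 2 adapts the Brownian embedding approach of De Meyer (1998, 2010) to a second constraint. The split in $\Lambda$ resembles the formula of Montgomery-Smith (1990) for Rademacher sums. The stopping argument behind it is of Hoffmann-Jørgensen type (see Ledoux and Talagrand, 1991).

**Other links:** Mei et al. (2020) and Labbi et al. (2026) study particular replacements for softmax. Our construction for $s>2$ uses squared amplitudes, as does the quadratic escort transform of Mei et al. Bounding a derivative through nonnegativity is Glaeser's (1963) argument. That three derivatives control Fisher information is known for translations of a density, from work of Uglanov and Krugova (see Bogachev, 2010) and of Bobkov (2022). Our one-token estimates follow these ideas. The tight bounds for sequences are our contribution.

## B Deferred Proofs

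### B.1 Auxiliary Results

For a random variable $S$, let
$$S^*(u):=\inf\{x\ge0:\mathbb P(|S|>x)\le u\},\qquad \bar S(x):=\frac1x\int_0^xS^*(u)\,du.$$
We use the following standard facts. In (b)–(d), $S=X_1+\dots+X_n$ is a sum of martingale differences.

- **(a) Hardy–Littlewood.** $\mathbb E|XY|\le\int_0^1X^*Y^*$.
- **(b) Azuma–Hoeffding.** If each $X_l$ lies in a predictable interval of length $2$, then $\mathbb P(|S|\ge x)\le2e^{-x^2/(2n)}$.
- **(c) Rosenthal and Freedman** (Hall and Heyde, 1980; Freedman, 1975). If the conditional variances sum to at most $v$ almost surely, then $\mathbb ES^4\lesssim v^2+\sum_l\mathbb EX_l^4$. If also $|X_l|\le b$, then $\mathbb P(|S|\ge x)\le2\exp(-x^2/(2v+2bx))$.
- **(d) Skorokhod embedding** (Hall and Heyde, 1980, Theorem A.1). The partial sums can be realized as $B_{T_l}$ for a Brownian motion $B$ and stopping times $0=T_0\le T_1\le\cdots$. Given the past, $T_l-T_{l-1}$ has mean $\mathbb E[X_l^2|X_{<l}]$ and second moment at most $4\mathbb E[X_l^4|X_{<l}]$.
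- **(e) Lévy.** For independent symmetric $X_l$, $\mathbb P(\max_l|X_l|\ge x)\le2\mathbb P(|\sum_lX_l|\ge x)$.
- **(f) Hölder.** $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}$. For a sum of $b$ independent fair signs, this gives $\mathbb E|S|\ge\sqrt{b/3}$.

**Lemma 1.** *We have $\sqrt2\sigma\le\|\Delta\|_2\le2\sigma$. If $R\sim\mu$ and $\mathbb ES=0$, then $\mathbb E[RS]\le\int_0^1\Delta S^*$. If $S$ is symmetric, some coupling has $\mathbb E[RS]=\frac12\int_0^1\Delta S^*$.*

*Proof.* For $c\in\mathbb R$, put $a(u)=F^{-1}(1-u/2)-c$ and $b(u)=c-F^{-1}(u/2)$. Then $\Delta=a+b$ and $\int_0^1(a^2+b^2)=2\mathbb E(R-c)^2$. Taking $c=\mathbb ER$ gives $\|\Delta\|_2^2\le4\sigma^2$.

Now take $c=F^{-1}(1/2)$. Then $a,b\ge0$, so $\|\Delta\|_2^2\ge2\sigma^2$. Moreover, $\mathbb P(|R-c|>\Delta(u))\le u$. Applying (a) to $\mathbb E[RS]=\mathbb E[(R-c)S]$ gives the upper bound.

For the coupling, draw $U$ uniformly from $(0,1)$. Let $(R,S)$ be $(F^{-1}(1-U/2),S^*(U))$ or $(F^{-1}(U/2),-S^*(U))$ with equal probability. ∎

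**Lemma 2.** *Let $S=\xi_1+\dots+\xi_n$ have i.i.d. symmetric, finitely valued terms.*

1. *If $u\in(0,1]$ and $\mathbb P(|\xi_1|\ge x)\ge u/n$, then $S^*(u/4)\ge x$.*
2. *For $x\in(0,1]$, let $j=\min\{n,1+\lfloor\log_2(1/x)\rfloor\}$ and $b=\lfloor n/j\rfloor$. Then $\bar S(x)\ge j\,\mathbb E|\xi_1+\dots+\xi_b|$.*

*Proof.* By (e), $\mathbb P(|S|\ge x)\ge(1-e^{-u})/2>u/4$, which proves part 1.

For part 2, form $j$ disjoint blocks of $b$ terms. Write each block sum as its absolute value times an independent fair sign. The event $E$ that all these signs agree has probability $2^{1-j}\ge x$. Let $\epsilon$ be the first sign. By (a) and the monotonicity of $\bar S$,
$$\bar S(x)\ge\mathbb E\big[|S|\,\big|\,E\big]\ge\mathbb E[\epsilon S|E]=j\,\mathbb E|\xi_1+\dots+\xi_b|.$$
The equality holds because the leftover terms are independent of the blocks and centered. ∎

In part 2, note that $b\ge n/(2j)$ and $j\ge\min\{n,\frac12\ln(e/x)\}$.

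### B.2 Proof of Theorem 1

Put $\psi(x):=\min\{L,\sqrt{L\ln(e/x)}\}$. The average of $\ln(e/u)$ over $(0,x)$ is $1+\ln(e/x)$. By monotonicity and Jensen's inequality,
$$x\psi(x)\le\int_0^x\psi\le\sqrt2\,x\psi(x),\qquad x\in(0,1].\tag{2}$$

#### B.2.1 Upper Bound

We may assume $\gamma>0$. Fix a unit vector $v$ in parameter space. At the prefix $h=y_{<l}$, write $p=p_\theta(\cdot|h)$ and $g=J_hv$, and define
$$X_l:=\frac{\sqrt2}\gamma\Big(g_{y_l}-\sum_ap_ag_a\Big),\qquad S_l:=X_1+\dots+X_l,\qquad S:=S_L.$$
Then $(S_l)$ is a martingale, and the log-derivative identity gives
$$\langle v,\nabla V\rangle=\frac\gamma{\sqrt2}\,\mathbb E[rS].\tag{3}$$

Since $|g_a-g_b|\le\sqrt2\gamma$, each $X_l$ lies in a predictable interval of length $2$ containing zero. Every token satisfies $p_a(1-p_a)\le m_l(1-m_l)$, because tokens other than the top one have $p_a\le\min\{m_l,1-m_l\}$. Hence
$$\operatorname{Var}_p(g)=\sum_{a<b}p_ap_b(g_a-g_b)^2\le2\sum_ap_a(1-p_a)g_a^2\le2m_l(1-m_l)\gamma^2.$$
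It follows that
$$\mathbb E[X_l^2|y_{<l}]\le4m_l(1-m_l)\le1,\qquad\mathbb ES^2\le\kappa\le K.\tag{4}$$
Applying Cauchy–Schwarz in (3) gives the bound $\gamma\sigma\sqrt{K/2}$.

Let $\tau$ be the first $l$ with $|S_l|\ge\sqrt L$. By Doob's maximal inequality, such an $l$ exists with probability at most $K/L=w$. When it exists, $|S_\tau|\le\sqrt L+2\le3\sqrt L$. Applying (b) conditionally after time $\tau$ gives
$$\mathbb P\big(|S|>(3+x)\sqrt L\big)\le2we^{-x^2/2},\qquad x\ge0.$$
For $u\le w$, take $x=\sqrt{2\ln(2w/u)}$. Together with $|S|\le2L$, this yields $S^*(u)\le5\psi(u/w)$.

On $(w,1)$, use Cauchy–Schwarz and $\int_0^1(S^*)^2\le K$. Lemma 1 then gives $\mathbb E[rS]\le\Lambda_{\rm bulk}+5\Lambda_{\rm tail}$. Since $5/\sqrt2<4$, part 1 follows from (3). The upper bound in part 3 follows from $\kappa\le\operatorname{Ent}(p_\theta)$.

#### B.2.2 Lower Bound

Let $n:=L-2\ge L/3$. A *coin scheme* first draws a label from a finite set. The label specifies an integer $N\ge1$ and a stopping rule. The scheme then tosses fair signs until the rule stops, after $\nu\le n$ tosses. Its result $S$ is the sum of the signs divided by $\sqrt N$. Its *cost* is $\mathbb E[\nu(2N-1)/N^2]$.

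**Lemma 3.** *If a coin scheme has cost less than $K$, then $G(\mu,L,K)\ge\mathbb E[RS]/\sqrt2$ for every coupling of $S$ with $R\sim\mu$. The same bound holds under the constraint $\operatorname{Ent}(p_\theta)\le H$ if $N\equiv1$ and $\operatorname{Ent}(\text{label})+\mathbb E\nu+\operatorname{Ent}(\mu)<H$.*

*Proof.* We define a distribution $Q$ on outputs and a vector $g_h$ for each prefix.

- The first token encodes the label.
- Each toss is a uniform choice among $2N$ tokens, half of which represent each sign. Here $g_h$ equals $\pm1/\sqrt{2N}$ on these tokens, according to their sign, and zero elsewhere.
- After the rule stops, tokens are forced through position $L-1$.
- The last token encodes $R$, drawn from its conditional distribution given $S$.

Set $g_h=0$ at all other prefixes. Assign to every token a value in the support of $\mu$, consistently with the last item. Let the reward be the value of the last token.

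A toss adds $(2N-1)/N^2$ to the effective length. By splitting each possible first and last token into many equiprobable copies, we make their contributions small enough that the total is below $K$. For the entropy constraint, we do not split. The chain rule then gives $\operatorname{Ent}(Q)<H$.

Choose a distribution $Q'$ of full support on $\mathcal X^L$ whose reward distribution is also $\mu$. Put $Q_\varepsilon=(1-\varepsilon)Q+\varepsilon Q'$ and
$$f(h;\theta)=\ln Q_\varepsilon(\cdot|h)+\theta g_h,\qquad\theta\in\mathbb R.$$
At $\theta=0$, this softmax model has $\gamma\le1$ and reward distribution exactly $\mu$.

As $\varepsilon\to0$, its conditional distributions converge at prefixes of positive $Q$-probability. The other prefixes have vanishing probability and bounded contributions. Thus the effective length and entropy converge to those of $Q$, and $V'(0)\to\mathbb E[RS]/\sqrt2$. ∎

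By Lemmas 1 and 3, a scheme with symmetric $S$ and cost less than $K$ gives
$$G\ge\frac1{2\sqrt2}\int_0^1\Delta S^*.\tag{5}$$

**The tail term:** Take $N=1$. Toss $n$ signs with probability $w/2$, and none otherwise. The cost is $nw/2<K$.

Let $W$ be a sum of $n$ fair signs. By Lemma 2 and (f),
$$\bar W(x)\ge\sqrt{nj/6}\ge\frac{\psi(x)}{3\sqrt6}.$$
By (2), this implies $\int_0^xW^*\ge\frac1{6\sqrt3}\int_0^x\psi$ for all $x\in(0,1]$. The function $x\mapsto\Delta(wx)$ is, almost everywhere, a nonnegative combination of indicators of intervals starting at zero. Also, $S^*(u)=W^*(2u/w)$ for $u<w/2$. Therefore
$$\int_0^1\Delta S^*\ge\frac w2\int_0^1\Delta(wx)W^*(x)\,dx\ge\frac w{12\sqrt3}\int_0^1\Delta(wx)\psi(x)\,dx=\frac{\Lambda_{\rm tail}}{12\sqrt3}.$$
By (5), $G\ge\Lambda_{\rm tail}/60$.

**The bulk term:** Let $a:=(\int_w^1\Delta^2)^{1/2}$. If $a\le\sqrt w\,\Delta(w)$, then $\Lambda_{\rm bulk}\le w\sqrt L\,\Delta(w)\le\Lambda_{\rm tail}$, and part 2 follows.

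Otherwise, define
$$t(u):=\sqrt{w/2}\;\frac{\Delta(u)}a\,\mathbf 1[u>w]\in[0,1],\qquad\text{so that}\quad\int_0^1t^2=\frac w2.$$
Draw $U$ uniformly from $(0,1)$ and use $t=t(U)$ as the label. If $t>0$, toss $n$ signs with $N=\lceil t^{-2}\rceil\le2t^{-2}$. If $t=0$, toss none. The cost is at most $2n\,\mathbb Et^2=nw<K$.

By (f), $\mathbb E[|S|\,|\,U]\ge t(U)\sqrt{n/6}$. Hence, by (a),
$$\int_0^1\Delta S^*\ge\mathbb E\big[\Delta(U)|S|\big]\ge a\sqrt{nw/12}\ge\Lambda_{\rm bulk}/6.\tag{6}$$
Thus $G\ge\Lambda_{\rm bulk}/17$, which completes part 2.

**The entropy constraint:** Keep the first scheme. In the second, take $N=1$ and $\nu=\lceil nt^2\rceil\le n$. Then $\mathbb E[|S|\,|\,U]\ge t\sqrt{n/3}$, so (6) still holds. Both schemes have $\mathbb E\nu\le K/2+1$.

The distributions of $F^{-1}(U/2)$ and $F^{-1}(1-U/2)$ average to $\mu$. By concavity, their entropies sum to at most $2\operatorname{Ent}(\mu)$. These two variables and $\mathbf 1[U>w]$ determine $t(U)$, so either scheme's label has entropy at most $1+2\operatorname{Ent}(\mu)$. The total in Lemma 3 is therefore at most $H/2+2+3\operatorname{Ent}(\mu)<H$. This proves part 3. ∎

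### B.3 Proof of Theorem 2

We repeatedly use that $|\mathbb E[RD]|\le\sigma\|D\|_2$ whenever $\mathbb ED=0$.

**Upper bound:** Embed the martingale of Appendix B.2.1 using (d). Extend the probability space so that $(R,B_{T_L})$ is distributed as $(r,S)$.

Let $v_l=\mathbb E[X_l^2|X_{<l}]$. By (4), $\sum_lv_l\le L$ and $\mathbb ET_L\le K$. The variables $T_l-T_{l-1}-v_l$ are martingale differences. Since $|X_l|\le2$,
$$\mathbb E\Big(T_L-\sum_lv_l\Big)^2\le4\sum_l\mathbb EX_l^4\le16K.$$
The stopping time $\tau=\min\{T_L,L\}$ is feasible for $M$, and
$$\|B_{T_L}-B_\tau\|_2^2=\mathbb E(T_L-L)_+\le4\sqrt K.$$
By (3), $\sqrt2G\le M+2\sigma K^{1/4}$.

**Lower bound:** Take any feasible $(R,B,\tau)$, and let $n=L-2$. Set $T_0=0$, and let $T_i$ be the first time after $T_{i-1}$ at which $B$ is at distance one from $B_{T_{i-1}}$. The increments of $B_{T_i}$ are fair signs, and those of $T_i$ have mean $1$ and variance $2/3$. Each is independent of the past at $T_{i-1}$.

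Let $\nu=\min\{i:T_i\ge\tau\}$, a stopping time for the filtration sampled at the times $T_i$. Brownian motion leaves an interval of length two in expected time at most one, so $\mathbb E(T_\nu-\tau)\le1$. Wald's identities give
$$\mathbb E\nu=\mathbb ET_\nu\le K+1,\qquad\mathbb E(\nu-T_\nu)^2\le K+1.$$
Writing $\nu-n=(\nu-T_\nu)+(T_\nu-\tau)+(\tau-n)$, we obtain
$$\mathbb E(\nu-n)_+\le\sqrt{K+1}+3\le4\sqrt{K+1}.$$
Hence $S:=B_{T_{\min\{\nu,n\}}}$ satisfies
$$\|S-B_\tau\|_2\le\sqrt{\mathbb E(\nu-n)_+}+\sqrt{\mathbb E(T_\nu-\tau)}\le3(K+1)^{1/4}.$$

The distribution of $S$ is that of a coin scheme with $N=1$ and cost at most $K+1$. To see this, decide in advance, independently for each finite sign history, whether to stop there. Use the conditional probability that the walk stops at that history, given that it gets there without having stopped. These finitely many decisions form the label.

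Finally, with independent probability $2/(K+2)$, make no tosses. The cost becomes at most $K(K+1)/(K+2)<K$. The value $\mathbb E[RS]$ falls by at most $2\sigma\sqrt{K+1}/(K+2)\le\sigma$. Lemma 3 gives
$$\sqrt2G\ge\mathbb E[RB_\tau]-4\sigma(K+1)^{1/4}.$$
Taking the supremum completes the proof. ∎

### B.4 Proof of Theorem 3

For $s\le2$, the claimed order is $\int_0^1\Delta\psi_s$, where
$$\psi_s(u):=(L/u)^{1/s}\quad(s<2),\qquad\psi_2(u):=\sqrt{L/u}+\sqrt{L\ln(eL)\ln(e/u)}.$$
Direct integration and Jensen's inequality, as in (2), give $\int_0^x\psi_s\lesssim x\psi_s(x)$.

#### B.4.1 Upper Bound

Fix a unit vector $v$. At a prefix $h$, define $\phi_A$ using $z=f(h;\theta)$ and $g=J_hv$. A token $a$ of positive probability has *score* $\xi(a)=\phi'_{\{a\}}(0)/\phi_{\{a\}}(0)$.

A nonnegative differentiable function has zero derivative wherever it vanishes, so tokens and outputs of probability zero contribute nothing to derivatives. Hence the scores $\xi_l$ of the sampled tokens are martingale differences, and
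$$\langle v,\nabla V\rangle=\mathbb E[rS],\qquad S:=\sum_l\xi_l.$$
All one-token estimates below are conditional on the prefix.

**The case $s>2$:** Taylor's theorem gives
$$\big|\phi_A(t)-\phi_A(0)-t\phi_A'(0)-t^2\phi_A''(0)/2\big|\le|t|^s.$$
Taking $t=\pm1$ and using $0\le\phi_A\le1$ shows that $|\phi_A''(0)|\le4$ for every $A$.

For $i\ge0$, let $A_i=\{2^i<\xi\le2^{i+1}\}$. Then $\phi'_{A_i}(0)\ge2^i\phi_{A_i}(0)$. Nonnegativity of $\phi_{A_i}$ at $t=-2^{1-i}$ therefore yields
$$4^i\phi_{A_i}(0)\le2\phi''_{A_i}(0)+8\cdot2^{-i(s-2)}.$$
The sets are disjoint, so $\sum_i\phi''_{A_i}(0)=\phi''_{\cup_iA_i}(0)\le4$. Summing over $i$ gives $\mathbb E[\xi^2;\xi>1]\lesssim1$. Replacing $g$ by $-g$ handles negative scores. Thus $\mathbb ES^2\lesssim L$, and Cauchy–Schwarz gives $\mathbb E[rS]\lesssim\sigma\sqrt L$.

**Score tails for $s\le2$:** Here $0\le\phi_A(t)\le\phi_A(0)+t\phi_A'(0)+|t|^s/s$. Taking $A=\{\xi>x\}$ and $t=-2/x$ gives $\phi_A(0)\le(2/x)^s/s\le2x^{-s}$. Treating both signs,
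$$\mathbb P(|\xi|>x)\le4x^{-s}.\tag{7}$$
By Lemma 1, it suffices to prove $S^*(u)\lesssim\psi_s(u)$.

Fix $u\in(0,1)$ and let $b=(L/u)^{1/s}$. For an interval $I$, let $S_I$ be the sum of the variables $\xi_l\mathbf 1[|\xi_l|\in I]$, each centered by its conditional mean. If at most three intervals partition $[0,\infty)$, a union bound gives $S^*(u)\le\sum_IS_I^*(u/3)$.

Integrating (7) gives $\mathbb E|S_{(b,\infty)}|\lesssim Lb^{1-s}=ub$. By Markov's inequality, this part contributes $O(b)$.

**The case $s<2$:** By (7), $\mathbb ES_{[0,b]}^2\lesssim Lb^{2-s}=ub^2$. This part also contributes $O(b)$, as required.

**The case $s=2$:** We split $[0,b]$ at $\sqrt L$. By (7), the increments of $S_{(\sqrt L,b]}$ have conditional variance $O(\ln(e/u))$ and fourth moment $O(b^2)$. By (c),
$$\mathbb ES_{(\sqrt L,b]}^4\lesssim L^2\ln^2(e/u)+Lb^2\lesssim L^2/u=ub^4.$$
This part contributes $O(b)$.

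The increments of $S_{[0,\sqrt L]}$ are bounded by $2\sqrt L$ and have conditional variance $O(\ln(eL))$. By (c), their contribution is at most a constant times
$$\sqrt{L\ln(eL)\ln(e/u)}+\sqrt L\ln(e/u)\lesssim\psi_2(u).$$

#### B.4.2 Lower Bound

Assume $\sigma>0$, and now let $n=L-1$. Fix an infinitely differentiable $\omega:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and zero outside $(-2,2)$.

Call a curve $P(t)$ of distributions on a finite set *regular* if the following holds for every subset $A$. The first $k$ derivatives of $P_A(t)=\sum_{a\in A}P_a(t)$, and the $\alpha$-Hölder constant of the last of them, are bounded by a constant depending only on $s$.

**Lemma 4.** *Let $P$ be a regular curve whose score $\xi$ at $t=0$ is symmetric. If $S$ is a sum of $n$ independent copies of $\xi$, then $G_s(\mu,L)\gtrsim\int_0^1\Delta S^*$.*

*Proof.* Couple $R\sim\mu$ with $S$ as in Lemma 1. Add a token for each atom of $\mu$, and let $Q_1,\dots,Q_m$ be the conditional distributions of $R$ given the possible values of $S$. Define
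$$\Pi(t)=\Big(1-\sum_{i=1}^m\omega(t-5i)\Big)P(t)+\sum_{i=1}^m\omega(t-5i)\,Q_i.$$
The translates of $\omega$ have disjoint supports. By the product rule, $\Pi$ is regular, with constants independent of $m$. Hence $\pi(z)=\Pi(\lambda z_1)$ is $s$-smooth for some $\lambda>0$ depending only on $s$.

Use logits $\theta e_1$ at the first $n$ positions. At the last position, use $(5i/\lambda)e_1$, where $Q_i$ corresponds to the prefix's value of $S$. Let the reward be the atom named by the last token, or zero if it names none. At $\theta=0$, the reward distribution is $\mu$ and $\gamma=1$. Moreover, $V'(0)=\lambda\mathbb E[RS]=\frac\lambda2\int_0^1\Delta S^*$. ∎

**The case $s>2$:** Extend $\Delta$ by zero beyond $1$. For an independent fair sign $\epsilon$ and uniform $U$, let
$$\xi=\epsilon\sqrt n\,\Delta(nU)/\|\Delta\|_2.$$
Then $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$. Use one token for each value $a$ of $\xi$, with
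$$P_a(t)=\mathbb P(\xi=a)\big(\cos\tfrac t2+a\sin\tfrac t2\big)^2.$$
These probabilities sum to one, and the score at zero is $\xi$. Each $P_A$ has the form $c_0+c_1\cos(t-t_0)$ and takes values in $[0,1]$, so $P$ is regular.

Lemma 2 gives $S^*(u/4)\ge\sqrt n\,\Delta(u)/\|\Delta\|_2$. Consequently,
$$\int_0^1\Delta S^*\ge\frac14\int_0^1\Delta(u)S^*(u/4)\,du\ge\frac{\sqrt n}4\|\Delta\|_2\gtrsim\sigma\sqrt L.$$
Lemma 4 completes this case.

**The case $s\le2$:** Let $\chi(t)=(2+t)\omega(t)\in[0,4]$. For a large integer $D$, define
$$P_{\pm i}(t)=\tfrac18\,2^{-is}\chi(\pm2^it),\qquad i=1,\dots,D.$$
These sum to at most one. Give the remaining mass to a token $0$.

The function $\chi''$ vanishes unless $1<|t|<2$. At any $t$, at most one index $i$ therefore contributes to $P_A''(t)$, and $|P_A''(t)|\lesssim|t|^{s-2}$ for $t\ne0$. Integrating gives $|P_A'(t)-P_A'(t')|\lesssim|t-t'|^{s-1}$. Also, $P_A'$ vanishes for $|t|\ge1$. Thus $P$ is regular, uniformly in $D$.

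The score takes each value $\pm2^{i-1}$ with probability $2^{-is}/4$, and is zero otherwise. Hence $\mathbb P(|\xi|\ge y)\ge y^{-s}/32$ for $1\le y\le2^{D-1}$.

Almost everywhere, $\Delta$ is a finite nonnegative combination of indicators $\mathbf 1_{(0,x)}$. By Lemma 4 and $\int_0^x\psi_s\lesssim x\psi_s(x)$, it suffices to show $\bar S(x)\gtrsim\psi_s(x)$ at these finitely many $x$. Choose $D$ so that $2^{D-1}\ge(n/x)^{1/s}$ for all of them. Lemma 2, with $u=x/32$, gives
$$\bar S(x)\ge\frac{S^*(x/128)}{128}\ge\frac{(n/x)^{1/s}}{128}.\tag{8}$$
This settles $s<2$.

For $s=2$, it remains to show that
$$\bar S(x)\gtrsim\sqrt{n\ln(en)\ln(e/x)}.\tag{9}$$
If $x<1/n$, this follows from (8), since $\ln(en)\ln(e/x)\le\ln^2(e/x)\lesssim1/x$.

If $x\ge1/n$, take $j$ and $b$ from Lemma 2. Then $\frac12\ln(e/x)\le j\le1+\log_2n$, and so $\ln(eb)\gtrsim\ln(en)$. Let
$$Y=\sum_{l\le b}\xi_l\mathbf 1[|\xi_l|\le\sqrt b],\qquad d=1+\lfloor\log_4b\rfloor\le D.$$
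Each of the $d$ retained score magnitudes contributes $1/8$ to the variance of a term. Thus $\mathbb EY^2=bd/8$ and
$$\mathbb EY^4\le3(\mathbb EY^2)^2+b\,\mathbb EY^2\le11(\mathbb EY^2)^2.$$
Averaging over the signs of the discarded terms and applying (f),
$$\mathbb E|\xi_1+\dots+\xi_b|\ge\mathbb E|Y|\gtrsim\sqrt{b\ln(eb)}.$$
Lemma 2 now gives $\bar S(x)\gtrsim\sqrt{nj\ln(en)}$, which proves (9). ∎

### B.5 Proofs of the Corollaries and Proposition 1

**Corollary 1:** Here $\Delta=\mathbf 1_{(0,2q)}$ almost everywhere. If $2q\le w$, then (2) gives $\Lambda\asymp q\,\psi(2q/w)$, and $\ln(ew/(2q))\asymp\ln(1+w/q)$. If $2q>w$, then
$$\Lambda\asymp\sqrt{K(2q-w)}+\sqrt{Kw}\asymp\sqrt{Kq},$$
and $\min\{L,\ln(1+w/q)\}\asymp w/q$. In both cases, Theorem 1 gives the claim. ∎

**Corollary 2:** The case $s>2$ is immediate. For $s\le2$, use $\Delta\le2$ and $\|\Delta\|_2\le2\sigma$ to get
$$\int_0^1\Delta(u)u^{-1/s}du\le2\int_0^{\sigma^2}u^{-1/s}du+2\sigma\Big(\int_{\sigma^2}^1u^{-2/s}du\Big)^{1/2}.$$
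This is $O(\sigma^{2-2/s})$ for $s<2$ and $O(\sigma\sqrt{\ln(e/\sigma)})$ for $s=2$. By Cauchy–Schwarz, also $\int_0^1\Delta(u)\sqrt{\ln(e/u)}\,du\lesssim\sigma$. Theorem 3 gives the upper bounds.

For $s<2$, the order is attained by placing mass $\sigma^2/2$ at each of $\pm1$ and the rest at zero.

For $s=2$, equal masses at $\pm\sigma$ give order $\sigma\sqrt{L\ln(eL)}$. For the other logarithm, let $U$ be uniform on $(0,1)$. Take a symmetric reward whose absolute value is
$$\frac\sigma{\sqrt{\max\{U,\sigma^2\}\,\ln(e/\sigma^2)}},$$
rounded down to a power of two. It is finitely supported in $[-1,1]$ and has variance at most $\sigma^2$. Its spread satisfies $\int_0^1\Delta(u)u^{-1/2}du\ge\sigma\sqrt{\ln(e/\sigma^2)}$. The better of the two examples has order $\sigma\sqrt{L\ln(eL/\sigma)}$. ∎

**Proposition 1:** Let $\tilde r(y)$ equal zero where clipping is active, and $r(y)-V(\bar\theta)$ elsewhere. The clipped set is locally constant, so $\nabla V_{\rm PPO}=\sum_y\tilde r(y)\nabla p_\theta(y)$. Identity (3), applied to $\tilde r$, and (4) give
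$$\|\nabla V_{\rm PPO}\|\le\gamma\sqrt{\kappa/2}\,\big(\mathbb E_{p_\theta}\tilde r^2\big)^{1/2}\le\gamma\sqrt{\kappa/2}\,\big(\sigma+|V(\theta)-V(\bar\theta)|\big).$$
Since rewards lie in $[-1,1]$, the last difference is at most $2\,\mathrm{TV}$. ∎
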